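\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Zp}{\mathsf{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The quantum complexity of estimating the density of states of a Gibbs distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantum query complexity of estimating the density of states $c_k=|H^{-1}(k)|$ of a Hamiltonian $H:\chi\to\{0,\dots,n\}$, given reflections through its Gibbs states and evaluations of $H$. To each density of states and each set $S$ of occupied levels we attach the value $\C_S$ of an explicit convex program. All $c_k$ with $k\in S$ can be estimated to relative error $\epsilon$ with $O(\C_S/\epsilon)$ queries, plus terms of lower order when $|S|$ and $1/\epsilon$ exceed $\sqrt{\log|\chi|}$ by polylogarithmic factors. Conversely, if some level above $S$ is $K$ times more populated than all of $S$, then $\Omega(\C_S/\epsilon)$ reflections or $\Omega(\sqrt K)$ evaluations are needed, already on Hamiltonians with almost the same normalized density of states. For small $\epsilon$ and $\log|\chi|$ at least logarithmic in the other parameters, we also determine up to logarithmic factors the worst-case complexity of estimating the partition function at all temperatures, a general density of states, and a log-concave one. Without evaluations of $H$, a single count can require $2^{\Omega(n)}$ reflections.
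\end{abstract}

\section{Introduction}

The density of states of a physical system records how many configurations have each energy. It determines the partition function at every temperature, and with it the free energy, the entropy and the specific heat. This is why simulation methods such as that of Wang and Landau \cite{WL} aim at it directly. In combinatorics the same numbers are the coefficients of counting polynomials, for example the numbers of matchings of each size.

Harris and Kolmogorov \cite{HK} determined, up to logarithmic factors, how many classical Gibbs samples are needed to estimate the density of states, or the partition function at all temperatures at once. Work on quantum simulated annealing has concentrated on one value of the partition function \cite{Mon,HW,AHN,CH,Zha}. For that problem, Chen and Nannicini \cite{CN} took the reflection through a Gibbs state as the unit of cost and gave an $\Omega(1/\epsilon)$ lower bound by embedding one Hamming weight problem. They asked for lower bounds involving the size of the system, and pointed to \cite{HK} as a possible route.

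In this paper we determine the quantum complexity of the problems of \cite{HK}. Our main result goes beyond the worst case: it identifies the quantity that governs the cost near a given density of states.

The remainder of this section sets up the model and summarizes the results. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} gives the algorithms. Section~\ref{sec:only} treats algorithms that use reflections alone, and Section~\ref{sec:end} concludes.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and $|b|$ for the Hamming weight of a binary string $b$. The constants in $O,\Omega,\Theta$ are absolute. A tilde hides factors polylogarithmic in the argument and in the parameters $n,q,1/\epsilon$ defined below.

\subsection{Basic definitions}
Let $H:\chi\to\{0,\dots,n\}$ have minimum $0$, and let $c_k=|H^{-1}(k)|$. Level $k$ is \emph{occupied} if $c_k>0$. For $\beta\in[0,\infty]$ put
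\[
\Zp(\beta)=\sum_k c_ke^{-\beta k},\qquad
p_\beta(k)=\frac{c_ke^{-\beta k}}{\Zp(\beta)},\qquad
\ket{\mu_\beta}=\sum_{x\in\chi}\frac{e^{-\beta H(x)/2}}{\sqrt{\Zp(\beta)}}\ket x .
\]
The two \emph{tails} of $k$ are $p_\beta[0,k]$ and $p_\beta[k,n]$. The \emph{visibility} of $k$ is $\Delta_k=\max_\beta p_\beta(k)$. The algorithm knows $\chi$, $n\ge2$ and a bound $q\ge\max\{2,\ln|\chi|\}$. We assume $\epsilon\le1/4$ and set
\[
\ell=\min\{n,\sqrt q\}.
\]

An \emph{evaluation} is a call to the standard quantum oracle for $H$. A \emph{reflection} is a controlled application of $2\Pi_\beta-I$, where $\Pi_\beta=\ket{\mu_\beta}\bra{\mu_\beta}$ and $\beta$ is read from a register that may be in superposition. A \emph{query} is either of these. Other operations are free, including the preparation of the uniform state $\ket{\mu_0}$.

We consider four tasks, each to be solved with probability at least $2/3$.
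\begin{itemize}
\item \textsc{Levels}: given a nonempty set $S$ of occupied levels, estimate every $c_k$, $k\in S$, to relative error $\epsilon$.
\item \textsc{Curve}: output a classical description of a function that is within relative error $\epsilon$ of $\Zp(\beta)$ for all $\beta\in[0,\infty]$.
\item \textsc{Counts}: given $\delta\in(0,1]$, output $\hat c_k$ with $|\hat c_k-c_k|\le\epsilon c_k(1+\delta/\Delta_k)$ for occupied $k$, and $\hat c_k=0$ for the other levels.
\item \textsc{Log-concave}: given that the occupied levels form an interval and $c_k^2\ge c_{k-1}c_{k+1}$, estimate to relative error $\epsilon$ every $c_k$ with $p_0[k,n]\ge1/2$.
\end{itemize}
The error criteria of \textsc{Curve} and \textsc{Counts} are those of \cite{HK}. The last task stops at the median energy because higher levels correspond to negative temperatures.

The quantity that controls \textsc{Levels} is
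\begin{equation}\label{eq:C}
\C_S=\max\Big\{\sum_{k\in S}\gamma_k\ :\ \gamma\ge0,\ \ \sum_{k\in S}\gamma_k^2\,p_\beta(k)\le1\ \text{ for all }\beta\Big\}.
\end{equation}
Taking $\gamma_k=1$ shows $\C_S\ge|S|$. By Lagrange duality, $\C_S^2$ is the minimum of $\sum_{k\in S}1/\bar p(k)$ over all mixtures $\bar p$ of the distributions $p_\beta$. It thus measures how well the best choice of temperatures covers $S$.

\subsection{Existing bounds}
Classically, \cite{HK} shows that \textsc{Curve} takes $\widetilde\Theta(\ell^2/\epsilon^2)$ Gibbs samples and \textsc{Counts} takes $\widetilde\Theta((\ell^2+\ell/\delta)/\epsilon^2)$. For log-concave counts, their algorithm gives $\tO((\ell^2+n)/\epsilon^2)$. See \cite{GLY} for sharper results on a single partition ratio.

For a single value of $\Zp$, Cornelissen and Hamoudi \cite{CH} use $\tO(q^{3/4}/\epsilon)$ reflections. Zhang \cite{Zha} recently gave a product estimator with $\tO(J/\epsilon)$ reflections for a cooling schedule of length $J$, and we build on it. Related recent work treats volume estimation \cite{CAG} and noncommuting Hamiltonians \cite{WFS}. For a single distribution, van Apeldoorn \cite{vA} showed how to estimate all probabilities at once. Lower bounds for counting one set with reflections appear in \cite{AKKT,BR}. We know of no earlier quantum lower bound for the four tasks above that improves on \cite{CN}.

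\subsection{Contributions}
\begin{theorem}[Informal]\label{thm:main}
\textsc{Levels} can be solved with $\tO((\C_S+\ell)/\epsilon)$ queries, and also with
\[
O(\C_S/\epsilon)+\tO\big(\C_S/\sqrt\epsilon+\ell/\epsilon+\ell^2\big)
\]
queries, without knowing $\C_S$. Conversely, fix any density of states in which some level above $S$ is $K\ge3$ times more populated than all of $S$, and let $\epsilon\le1/6$. On Hamiltonians with $\Theta(|\chi|/\epsilon)$ configurations and the same normalized counts up to factors $1\pm O(\epsilon)$, every algorithm needs $\Omega(\C_S/\epsilon)$ reflections or $\Omega(\sqrt K)$ evaluations.
\end{theorem}

Suppose that $K$ is exponentially large, as is typical for low energies. The bounds then match up to logarithms when $\C_S\ge\ell$. They match up to an absolute constant when $\C_S$ and $1/\epsilon$ exceed $\ell$ by polylogarithmic factors.

\begin{theorem}[Informal]\label{thm:worst}
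Let $n$ be large, $\epsilon$ small, and $q$ at least a large multiple of $\log(n/\epsilon\delta)$. The worst-case query complexities are
\[
\begin{array}{ll}
\textsc{Curve}:&\widetilde\Theta(\ell/\epsilon),\\[2pt]
\textsc{Counts}:&\widetilde\Theta\big(\min\{\ell/\delta,\sqrt{n\ell/\delta}\}/\epsilon\big),\\[2pt]
\textsc{Log-concave}:&\widetilde\Theta\big(\min\{n/\epsilon,\ \sqrt q/\epsilon^{3/2}\}\big).
\end{array}
\]
The lower bounds lose no logarithmic factor, and hold for the number of reflections even if $e^{q/50}$ evaluations are free.
\end{theorem}

So the whole partition function admits a quadratic speedup over classical sampling, while a general density of states need not. For constant $\epsilon$ and $\ell/n\le\delta\le1/\ell$, the quantum and classical bounds for \textsc{Counts} are both $\widetilde\Theta(\ell/\delta)$. Log-concavity changes the picture: for $q=O(n)$ and constant $\epsilon$, only $\tO(\sqrt n)$ queries are needed for up to $n$ counts.

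In \cite{CN} the algorithm accesses $H$ only through reflections. Our last result shows that evaluations cannot be dropped here.

\begin{theorem}[Informal]\label{thm:only}
Without evaluations, estimating one count of visibility $\Omega(n^{-1/2})$ to relative error $1/4$ can require $2^{\Omega(n)}$ reflections, with $q=O(n)$.
\end{theorem}

\section{Quantum lower bound}\label{sec:lower}
We place one Hamming weight problem on each level of $S$. Random tags make evaluations useless. An adversary argument, in the style of \cite{Amb,BR}, then bounds the progress of an exact reflection on all the problems together.

\subsection{Preliminaries}
\begin{proposition}[Hybrid argument \cite{BBBV}]\label{prop:hybrid}
Suppose that two evaluation oracles differ only on a set $X$ of inputs. Let $\psi_t$ be the state of an algorithm before its $t$-th call to the first oracle. Replacing the first oracle by the second moves the final state by at most $2\sum_t\|\Pi_X\psi_t\|$, where $\Pi_X$ projects the query register onto $X$.
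\end{proposition}

\subsection{Construction of the Hamiltonians}
\begin{theorem}[Lower bound near a given density of states]\label{thm:lower}
Let $c$ be a density of states with $\sum_kc_k=|\chi|$, and $S$ a nonempty set of occupied levels. Suppose that $c_{k^*}\ge K\sum_{k\in S}c_k$ for some $k^*>\max S$ and $K\ge3$. For each integer $w\ge2$ there is a family of Hamiltonians on a set of size $w|\chi|$, whose counts satisfy $|c'_k-wc_k|\le c_k$ for all $k$, with the following property. If $\epsilon\le1/(3w)$, every algorithm that solves \textsc{Levels} on the family with at most $\sqrt K/250$ evaluations uses at least $w\,\C_S/200$ reflections.
\end{theorem}

\begin{proof}
\emph{The family.} Let $K'=\lfloor K/3\rfloor$. Create configurations $(k,i,a,y)$ for $k\in S$, $i\in[2w+1]$, $a\in[c_k]$ and $y\in[K']$. There are at most $wc_{k^*}$ of them. Add $wc_k$ configurations of fixed energy $k$ for each $k\notin S\cup\{k^*\}$. Then add configurations of fixed energy $k^*$ until the total is $w|\chi|$.

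Let $\mathcal B$ be the set of tuples $b=(b_k)_{k\in S}$ with $b_k\in\{0,1\}^{2w+1}$ and $|b_k|\in\{w,w+1\}$. Let $\sigma$ assign an independent uniform tag in $[K']$ to each $(k,i,a)$. Define
\[
H_{b,\sigma}(k,i,a,y)=
\begin{cases}k&\text{if } b_{k,i}=1\text{ and }y=\sigma(k,i,a),\\ k^*&\text{otherwise.}\end{cases}
\]
Then $c'_k=|b_k|c_k$ for $k\in S$, and $c'_{k^*}=wc_{k^*}-\sum_{k\in S}(|b_k|-w)c_k$. These counts arise from $wc$ by moving configurations to lower energies, so the partition function satisfies
\begin{equation}\label{eq:Zb}
w\Zp(\beta)\le\Zp_b(\beta)\le(w+1)\Zp(\beta).
\end{equation}
Call $b,b'\in\mathcal B$ \emph{neighbors} if they differ in one bit. Some requested count then differs by a factor $1+1/w>(1+\epsilon)/(1-\epsilon)$. Hence
\begin{equation}\label{eq:sep}
\text{no output is valid for two neighbors.}
\end{equation}
This is the only property of the task that we use.

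\emph{Removing the evaluations.} Fix $b$. Keep the reflections of $H_{b,\sigma}$, but answer evaluations with $H_{\mathbf 1,\sigma}$, in which all bits are set to $1$. The answers change only at the configurations $(k,i,a,\sigma(k,i,a))$ with $b_{k,i}=0$. The Hamiltonian $H_{b,\sigma}$ does not depend on those tags, so neither does the original run. Thus $\E_\sigma\|\Pi_X\psi_t\|^2\le1/K'$ in Proposition~\ref{prop:hybrid}.

Since $\sqrt K/250\le\sqrt{K'}/100$, the final state moves by at most $0.02$ on average. For each $b$, the modified algorithm therefore succeeds with probability at least $0.6$. We keep $\sigma$ in uniform superposition in a control register and defer all measurements. The state $\Psi_b$ of the modified algorithm now depends on $b$ only through the reflections.

\emph{The progress measure.} Let $\gamma$ attain \eqref{eq:C}. Let $A_k$ be the adjacency matrix of the graph on $\mathcal B$ that joins neighbors differing in $b_k$. This graph is $(w+1)$-regular. Put
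\[
\Gamma=\sum_{k\in S}\gamma_kA_k,\qquad
W=\frac1{|\mathcal B|}\sum_{b,b'}\Gamma_{bb'}\langle\Psi_b|\Psi_{b'}\rangle .
\]
Thus $W$ is the expectation of $\Gamma$ in the state $|\mathcal B|^{-1/2}\sum_b\ket b\otimes\Psi_b$. Initially $W=(w+1)\C_S$. At the end, \eqref{eq:sep} gives $|\langle\Psi_b|\Psi_{b'}\rangle|\le2\sqrt{0.6\cdot0.4}<0.98$ for neighbors, so $W\le0.98(w+1)\C_S$. Only reflections change $W$. It suffices to show that each changes it by at most $2\sqrt3$.

\emph{One reflection.} A reflection is block diagonal in $\beta$ and $\sigma$, so we fix both. By continuity we may take $\beta<\infty$. Let $v_b=\sum_xe^{-\beta H_{b,\sigma}(x)/2}\ket x$ and $V=\sum_b\ket b\bra b\otimes v_b$. The reflection acts as $2P-I$, where $P=V(V^\dagger V)^{-1}V^\dagger$. It changes $W$ by at most $2\|[\Gamma,P]\|$.

The vector $v_b$ is affine in the bits of $b$. Writing $N_{k,i}$ for multiplication by $b_{k,i}$,
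\[
V=I\otimes v_{\mathbf 0}+\sum_{k,i}N_{k,i}\otimes e_{k,i},\qquad
e_{k,i}=\big(e^{-\beta k/2}-e^{-\beta k^*/2}\big)\sum_a\ket{k,i,a,\sigma(k,i,a)} .
\]
The $e_{k,i}$ are orthogonal, with $\|e_{k,i}\|^2\le c_ke^{-\beta k}$. Also $[\Gamma,N_{k,i}]=\gamma_k[A_k,N_{k,i}]$, and $[A_k,N_{k,i}]$ is a signed adjacency matrix of a matching, so its norm is at most $1$. Therefore
\[
\|\Gamma V-V\Gamma\|^2\le(2w+1)\sum_{k\in S}\gamma_k^2c_ke^{-\beta k}\le(2w+1)\Zp(\beta).
\]
Since $(I-P)V=0$, and by \eqref{eq:Zb},
\[
\|[\Gamma,P]\|=\|(I-P)\Gamma P\|
\le\|\Gamma V-V\Gamma\|\,\|(V^\dagger V)^{-1}V^\dagger\|
\le\sqrt{\frac{2w+1}{w}}\le\sqrt3 .\qedhere
\]
\end{proof}

\subsection{Worst-case instances}
\begin{theorem}[Worst-case lower bounds]\label{thm:worstlower}
There is a constant $C$ such that the following holds when $n\ge C$, $\epsilon\le1/C$ and $q\ge C\ln(n/\epsilon\delta)$, where $\delta=1$ for tasks other than \textsc{Counts}. With at most $e^{q/50}$ evaluations, the tasks \textsc{Curve}, \textsc{Counts} and \textsc{Log-concave} need respectively
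\[
\Omega(\ell/\epsilon),\qquad
\Omega\big(\min\{\ell/\delta,\sqrt{n\ell/\delta}\}/\epsilon\big),\qquad
\Omega\big(\min\{n/\epsilon,\sqrt q/\epsilon^{3/2}\}\big)
\]
reflections.
\end{theorem}

\begin{proof}
For a multiple $m\le n$ of $4$, let
\[
g_k=\exp\Big(\frac q2-\frac q4\Big(1-\frac km\Big)^2\Big),\qquad 0\le k\le m.
\]
In each case below, the occupied levels are $0,\dots,m$, with $c_k\le2g_k$ and $c_m\ge g_m$. We take $k^*=m$, $S\subseteq[0,m/2]$ and $w=\Theta(1/\epsilon)$. For large $C$ we then have $w|\chi|\le e^q$, and $K=e^{q/20}$ is admissible, with $\sqrt K/250\ge e^{q/50}$. It remains to bound $\C_S$ and check \eqref{eq:sep}.

\emph{Log-concave.} Take the largest $m\le\min\{n,\sqrt{q/(200\epsilon)}\}$, and set $c_k=\lceil g_k\rceil$, $S=[0,m/2]$ and $w=\lfloor1/(3\epsilon)\rfloor$. The second differences of $\ln g_k$ equal $-q/(2m^2)\le-100\epsilon$. Each member of the family has $|\ln(c'_k/wg_k)|\le5\epsilon$, and so is log-concave. The set $S$ lies below the median, so \eqref{eq:sep} holds. Finally $\C_S\ge|S|\ge m/2$.

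\emph{Counts.} Take the largest $m\le\min\{n,\ell/\delta\}$, so that $m\ge\ell/2$, and put $\theta=\delta m/\ell\le1$. Set
\[
c_k=\lceil g_k\rceil\ \ (k\text{ even}),\qquad
c_k=\lceil\theta\sqrt{g_{k-1}g_{k+1}}\rceil\ \ (k\text{ odd}).
\]
Rounding at most doubles these numbers. Let $S$ be the odd levels below $m/2$. By the AM--GM inequality, the odd levels have total probability at most $2\theta$ at every temperature. Hence
\[
\C_S\ge|S|/\sqrt{2\theta}=\Omega(\sqrt{m\ell/\delta}).
\]
For $k\in S$ let $\beta_k=\frac q{2m}(1-k/m)$. Then $g_ie^{-\beta_ki}$ is proportional to $\exp(-q(i-k)^2/4m^2)$. Scale these weights to equal $1$ at $i=k\pm1$. Their sum over even $i$ is $O(1+m/\sqrt q)=O(m/\ell)$, while level $k$ has weight at least $\theta$. Thus $p_{\beta_k}(k)=\Omega(\delta)$, and by \eqref{eq:Zb} this holds throughout the family. A valid output has relative error $O(\epsilon)$ on $S$, so \eqref{eq:sep} holds when $w$ is a small enough multiple of $1/\epsilon$.

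\emph{Curve.} Use the last instance with $\delta=1$, so that $\C_S=\Omega(\ell)$. Flipping a bit of $b_k$ changes $\Zp_b(\beta_k)$ by
\[
c_k(e^{-\beta_kk}-e^{-\beta_km})\ge\tfrac12c_ke^{-\beta_kk}=\Omega(\Zp(\beta_k)).
\]
By \eqref{eq:Zb} this is a relative change of $\Omega(1/w)$, which gives \eqref{eq:sep} in the same way.
\end{proof}

\section{Quantum upper bound}\label{sec:upper}
\begin{theorem}[Upper bounds]\label{thm:upper}
For each entry below there is an algorithm that, on every valid input and with probability at least $2/3$, is correct and stays within the stated number of queries.
\begin{enumerate}
\item[(a)] \textsc{Curve}: $\tO(\ell/\epsilon)$.
\item[(b)] \textsc{Levels}: $\tO((\C_S+\ell)/\epsilon)$.
\item[(c)] \textsc{Counts}: $\tO(\min\{\ell/\delta,\sqrt{n\ell/\delta}\}/\epsilon)$.
\item[(d)] \textsc{Levels}: $O(\C_S/\epsilon)+\tO(\C_S/\sqrt\epsilon+\ell/\epsilon+\ell^2)$.
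\item[(e)] \textsc{Log-concave}: $\tO(\min\{n/\epsilon,\sqrt q/\epsilon^{3/2}\})$.
\end{enumerate}
\end{theorem}
Only (d) uses temperatures in superposition. Together with Theorems~\ref{thm:lower} and~\ref{thm:worstlower}, this proves Theorems~\ref{thm:main} and~\ref{thm:worst}. Throughout, it suffices to achieve error $O(\epsilon)$.

\subsection{Preliminaries}
A \emph{block-encoding} of a matrix is a unitary having it as its top-left block. One reflection gives a block-encoding of $\Pi_\beta$. Two evaluations give one of any function of $H$ with values in $[-1,1]$. Block-encodings can be multiplied.

\begin{proposition}[Singular value transformation \cite{GSLW}]\label{prop:qsvt}
Given a block-encoding of $M$, one can block-encode the following to error $\eta$:
\begin{enumerate}
\item[(i)] $sM$, with $O(s\log(s/\eta))$ uses, if $s\ge1$ and $\|sM\|\le1/2$;
\item[(ii)] $f(M)$, with $O(\deg f)$ uses, if $M$ is Hermitian and $f$ is a real polynomial bounded by $1/2$ on $[-1,1]$;
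\item[(iii)] $e^{\im tM}$, with $O(|t|+\log(1/\eta))$ uses, if $M$ is Hermitian.
\end{enumerate}
\end{proposition}

\begin{proposition}[Fixed-point search \cite{YLC}]\label{prop:move}
If $\langle\mu_a|\mu_b\rangle\ge1/2$, then $O(\log(1/\eta))$ reflections map $\ket{\mu_a}$ to $\ket{\mu_b}$, up to a phase and an error $\eta$.
\end{proposition}

\begin{proposition}[Transducers \cite{BJY}]\label{prop:trans}
Let $U$ be a unitary on $\mathcal H\oplus\mathcal L$. For each integer $R$ there is a circuit with $R$ controlled calls to $U$ with the following property. Whenever $U(\xi\oplus v)=\xi'\oplus v$, it maps $\xi$ to within $2\|v\|/\sqrt R$ of $\xi'$. The circuit is not given $v$.
\end{proposition}

We also use \emph{Fourier readout} \cite{Jor}. Suppose we can multiply $\ket y$ by $e^{\im t\langle y,\theta\rangle}$ for $y$ in a fine grid in $[-1,1]^r$. The uniform superposition is then mapped to a product state, and phase estimation on each coordinate gives $\theta_i$ to within $O(1/t)$ with probability $3/4$. Medians of $O(\log(r/\eta))$ runs are all accurate with probability $1-\eta$.

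The subroutines built from these tools, except Proposition~\ref{prop:trans}, have cost polylogarithmic in their inverse failure probability and inverse state error. We allow the $i$-th call a total of $10^{-3}/i^2$ for both and do not track them further.

The following is a nondestructive form of the estimator of \cite{vA}.

\begin{lemma}[Histograms]\label{lem:hist}
Let $I_1,\dots,I_r$ be disjoint sets of levels with total $p_\beta$-probability at most a known $\rho\le1$, and let $0<\alpha\le\rho$. Given a copy of $\ket{\mu_\beta}$, which is returned, all $p_\beta(I_i)$ can be estimated to within $\alpha$ with $\tO(\sqrt\rho/\alpha)$ queries. Likewise, $\tO(1/\alpha)$ queries suffice for all tails of $p_\beta$, or for one squared overlap $\langle\mu_\beta|\mu_b\rangle^2$.
\end{lemma}

\begin{proof}
Let $B_y=\sum_iy_i\mathbf 1[H\in I_i]$, $Q=\sum_i\mathbf 1[H\in I_i]$ and $\theta_i=p_\beta(I_i)$. Since $\|Q\Pi_\beta\|\le\sqrt\rho$, we can block-encode $Q\Pi_\beta/(2\sqrt\rho)$ with $\tO(1/\sqrt\rho)$ queries. At the same cost, and controlled on $y$, we can block-encode
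\[
\frac{\Pi_\beta QB_yQ\Pi_\beta}{4\rho}=\frac{\langle y,\theta\rangle}{4\rho}\Pi_\beta .
\]
Simulate this operator for time $O(\rho/\alpha)$ on its eigenvector $\ket{\mu_\beta}$ and apply Fourier readout. A tail is a sum of $O(\log n)$ probabilities of dyadic intervals, so for the tails we take $\rho=1$ and treat each dyadic length in turn. For the overlap, take $Q=I$ and $B_y=y\Pi_b$.
\end{proof}

\subsection{A cooling schedule and its energy windows}
The schedule is a variant of those in \cite{SVV,HW,AHN}. Write $z=\ln\Zp$ and let $E=-z'$ be the mean energy. For $a<b$,
\begin{equation}\label{eq:kappa}
\langle\mu_a|\mu_b\rangle=e^{-\kappa(a,b)},\qquad
\kappa(a,b)=\frac{z(a)+z(b)}2-z\Big(\frac{a+b}2\Big).
\end{equation}
Call a step from $a$ to $b$ \emph{full} if this overlap is at most $0.999$. Then $\kappa(a,b)\ge10^{-3}$, and the total variation distance $d(p_a,p_b)$ is at least $10^{-3}$. Since $p_b/p_a$ is decreasing,
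\begin{equation}\label{eq:mlr}
\begin{gathered}
p_b[0,k]\ge p_a[0,k],\qquad d(p_a,p_b)=\max_k\big(p_b[0,k]-p_a[0,k]\big),\\
E(a)-E(b)=\sum_k\big(p_b[0,k]-p_a[0,k]\big).
\end{gathered}
\end{equation}

\begin{lemma}[Schedule]\label{lem:sched}
With $\tO(\ell)$ queries we can find $0=\beta_0<\dots<\beta_J=q+\ln(10/\epsilon)$ such that consecutive overlaps are at least $0.99$, all steps but the last are full, and $J=\tO(\ell)$.
\end{lemma}

\begin{proof}
Holding $\ket{\mu_a}$, estimate overlaps to within $10^{-4}$. If the estimate for the final temperature is at least $0.992$, go there. Otherwise bisect until an estimate lies in $[0.992,0.997]$. This takes logarithmically many trials, because $0\le\partial_b\kappa\le n/2$. Move the state by Proposition~\ref{prop:move} and repeat.

By \eqref{eq:mlr}, a full step lowers $E$ by at least $10^{-3}$, so $J=O(n)$. Next, let $x\ge y$ be the decreases of $z$ on the two halves of a full step. Then
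\[
0.002\le x-y\le x\ln(x/y)\le\big(z(a)-z(b)\big)\ln\big(E(a)/E(b)\big).
\]
If $E(a)<10^{-3}$ then $p_b(0)\ge p_a(0)>0.999$, so no step from $a$ is full. Hence all but the last two steps end with $E\ge10^{-3}$. Summing square roots over these steps, Cauchy--Schwarz gives $J=O(\sqrt{q\log n})$.
\end{proof}

Write $p_j=p_{\beta_j}$. We have $d(p_j,p_{j+1})\le\sqrt{1-0.99^2}<0.15$. Using Lemma~\ref{lem:hist}, find levels $m_j$ whose tails under $p_j$ are both at least $0.4$. By \eqref{eq:mlr}, replacing $m_j$ by $\min_{i\le j}m_i$ preserves this. So we may assume $m_0\ge\dots\ge m_J$, and $m_J=0$ because $p_J[1,n]\le\epsilon/10$.

Partition the levels into \emph{windows}
\[
W_0=(m_1,n],\qquad W_j=(m_{j+1},m_j]\ \ (0<j<J),\qquad W_J=\{0\}.
\]
For $k\in W_j$ we have $p_j[0,k]\ge1/4$, and also $p_j[k,n]\ge1/4$ if $j>0$. Now $p_\beta(k)/p_\beta[0,k]$ is nonincreasing in $\beta$, and $p_\beta(k)/p_\beta[k,n]$ is nondecreasing. As in \cite{HK}, it follows that
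\begin{equation}\label{eq:vis}
\Delta_k\le4p_j(k)\qquad(k\in W_j).
\end{equation}

The next lemma links the algorithms to the lower bound. It shows that measuring each level at a single temperature loses only a constant factor.

\begin{lemma}[Windows]\label{lem:win}
Let $S_j=S\cap W_j$ and $T_j=\big(\sum_{k\in S_j}1/p_j(k)\big)^{1/2}$. Then $\sum_jT_j=O(\C_S)$.
\end{lemma}

\begin{proof}
Fix $k\in S_j$ and a finite $\beta$, and suppose that $r$ full steps lie between $\beta$ and $\beta_j$. The function $h(t)=\ln p_t(k)$ is concave. By \eqref{eq:kappa}, on each full step its midpoint value exceeds the mean of its endpoint values by at least $10^{-3}$. So its total variation between $\beta$ and $\beta_j$ is at least $0.002r$. By concavity, this variation is at most $2\ln\Delta_k-h(\beta)-h(\beta_j)$. With \eqref{eq:vis} we obtain
\[
p_\beta(k)\le16e^{-0.002r}p_j(k).
\]
Set $\gamma_k=1/(p_j(k)T_j)$ for $k\in S_j$. Then $\sum_k\gamma_k=\sum_jT_j$, and $\sum_{k\in S_j}\gamma_k^2p_j(k)=1$ for nonempty $S_j$. For a given $\beta$, each value of $r$ occurs for $O(1)$ indices $j$. Hence
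\[
\sum_{k\in S}\gamma_k^2p_\beta(k)=O\Big(\sum_{r\ge0}e^{-0.002r}\Big)=O(1).
\]
A constant multiple of $\gamma$ is therefore feasible in \eqref{eq:C}.
\end{proof}

\subsection{The partition function at all temperatures}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
We accumulate logarithms of bridge-sampling ratios \cite{Ben} in a phase, as in \cite{Zha}, and read out all partial sums together. For step $j$ write $a=\beta_j$, $b=\beta_{j+1}$, $m=m_j$, and
\[
u_j=\E_a\min\{1,e^{-(b-a)(H-m)}\},\qquad v_j=\E_b\min\{1,e^{(b-a)(H-m)}\}.
\]
Then $u_j\ge p_a[0,m]\ge1/4$ and $v_j\ge p_b[m,n]\ge1/4$. Comparing the two sums term by term gives $\Zp(a)u_j=e^{(b-a)m}\Zp(b)v_j$. So all $z(\beta_j)$ follow from $z(0)=\ln|\chi|$ and the partial sums of $\lambda_j=\ln u_j-\ln v_j$.

We can block-encode $(1-u_j)\Pi_a$ with $O(1)$ queries. Apply Proposition~\ref{prop:qsvt}(ii) to a rescaled Taylor polynomial of $\ln(1-x)$ of logarithmic degree, and then (iii). This multiplies $\ket{\mu_a}$ by $e^{\im t\ln u_j}$ at cost $\tO(1+|t|)$. The same applies to $v_j$ and $\ket{\mu_b}$.

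Introduce a coordinate $y_I\in[-1,1]$ for each dyadic interval $I$ of steps. Carry one Gibbs state along the schedule, and at step $j$ apply the phase $\exp(\im t\lambda_j\sum_{I\ni j}y_I)$. Each step costs $\tO(t)$, since $j$ lies in $O(\log(2J))$ intervals. Fourier readout gives every $\sum_{j\in I}\lambda_j$ to within $O(1/t)$. With $t=\log(2J)/\epsilon$ we get every $z(\beta_j)$ to within $O(\epsilon)$, at cost $\tO(\ell/\epsilon)$.

For $\beta\in[a,b]$ we use the identity
\[
\begin{aligned}
\Zp(\beta)={}&\Zp(a)e^{-(\beta-a)m}\,\E_a\big[e^{-(\beta-a)(H-m)}\mathbf 1[H\ge m]\big]\\
&+\Zp(b)e^{(b-\beta)m}\,\E_b\big[e^{-(b-\beta)(m-H)}\mathbf 1[H<m]\big].
\end{aligned}
\]
Both prefactors are at most $4\Zp(\beta)$, because $p_a[0,m]$ and $p_b[m,n]$ are at least $1/4$. Both integrands have total variation at most $2$ as functions of $H$. By summation by parts, it suffices to know the tails of every $p_j$ to within $\epsilon$, which costs $\tO(\ell/\epsilon)$ by Lemma~\ref{lem:hist}. For $\beta\ge\beta_J$ we have $1\le c_0\le\Zp(\beta)\le\Zp(\beta_J)\le c_0+\epsilon/10$.
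\end{proof}

Since $c_k=\Zp(\beta_j)e^{\beta_jk}p_j(k)$, the remaining parts reduce to estimating $p_j(k)$ for $k\in W_j$.

\subsection{The counts}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(b) and (c)]
Fix $j$ and a set $A\subseteq W_j$. We run rounds $\tau=1,\frac12,\frac14,\dots$ until $A$ is empty, maintaining $p_j(k)\le\tau$ on $A$. In each round, apply Lemma~\ref{lem:hist} to the singletons of $A$, with $\rho=\min\{1,|A|\tau\}$ and $\alpha=\epsilon\tau/8$. Record and remove the levels whose estimate is at least $3\tau/8$. These have $p_j(k)\ge\tau/4$, so their relative error is at most $\epsilon$. The others have $p_j(k)\le\tau/2$. The round costs
\begin{equation}\label{eq:round}
\tO\Big(\epsilon^{-1}\sqrt{\min\{|A|,1/\tau\}/\tau}\Big).
\end{equation}

For (b), start with $A=S_j$. Then $|A|/\tau\le\sum_{k\in A}1/p_j(k)\le T_j^2$ in every round. So there are $O(\log(2T_j))$ rounds, of total cost $\tO(T_j/\epsilon)$. Lemma~\ref{lem:win} gives the claim.

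For (c), start with $A=W_j$ and stop after the first round with $\tau\le\delta$. For a remaining level, keep its estimate if it exceeds $\alpha$, and use $0$ otherwise. Unoccupied levels receive $0$. For the others the error is at most $2\alpha\le\epsilon\delta/4\le\epsilon p_j(k)\delta/\Delta_k$, by \eqref{eq:vis}. Finally, sum \eqref{eq:round} over the windows, using $\sum_j\sqrt{|W_j|}\le\sqrt{(J+1)(n+1)}$.
\end{proof}

\subsection{Removing the logarithmic factors}
We replace Fourier readout by compactly supported pointers, which need no union bound. We replace singular value transformation by a transducer based on the Cayley transform, which Kothari and O'Donnell used for mean estimation \cite{KO}. Transducers were applied to annealing in \cite{CAG}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(d)]
First use the procedure of (b) to find $\tilde p_k$ with $|p_j(k)/\tilde p_k-1|\le\sqrt\epsilon$ for $k\in S_j$. This costs $\tO(\C_S/\sqrt\epsilon+\ell)$. Put
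\[
\theta_k=\frac{p_j(k)/\tilde p_k-1}\epsilon,\qquad\text{so that }|\theta_k|\le1/\sqrt\epsilon .
\]
It suffices to find all $\theta_k$ to within $O(1)$. Prepare one copy of every $\ket{\mu_{\beta_j}}$, at cost $\tO(\ell^2)$.

\emph{Pointers.} Fix a smooth real function $\phi$ of unit $L^2$ norm, supported in $[-1,1]$. For each $k\in S$, prepare $\phi$ as a wavefunction on a circle of length $4+2/\sqrt\epsilon$, and let $y_k$ be its Fourier variable. In this state the $y_k$ are independent and symmetric, with $\E y_k^6=\|\phi'''\|^2=O(1)$. The phase $e^{-\im\sum_ky_k\theta_k}$ translates pointer $k$ by $\theta_k$. A position measurement then gives every $\theta_k$ to within $1$, with certainty. Truncating the Fourier series makes the registers finite, with arbitrarily small error and no query cost. It remains to apply this phase with small constant error.

\emph{An exact gadget.} Let $\psi$ be a Gibbs state, $F$ a real function of $H$, and $f=\bra\psi F\ket\psi$. Define a unitary $U_F$ on the direct sum of two copies of the state space. First apply $(I+\im F)(I-\im F)^{-1}$ to the second summand. Then exchange the $\psi$-components of the summands, and negate everything orthogonal to $\psi$. The latter operation is $2\ket\psi\bra\psi-I$ on vectors $x\oplus x$ and $-I$ on vectors $x\oplus(-x)$. So $U_F$ takes one reflection and two evaluations.

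Let $v=(I-\im F)\psi/(1-\im f)$. The first step maps $v$ to
\[
\frac{1+\im f}{1-\im f}\,\psi+\frac{\im(F-f)\psi}{1-\im f},
\]
where the second term is orthogonal to $\psi$. Since $\psi-\im(F-f)\psi/(1-\im f)=v$, we get
\begin{equation}\label{eq:gadget}
U_F(\psi\oplus v)=e^{2\im\arctan f}\psi\oplus v,\qquad\|v\|^2\le1+\bra\psi F^2\ket\psi .
\end{equation}

\emph{Composition.} For each $j$ define
\[
F_j=\sum_{k\in S_j}\frac{y_k}\epsilon\Big(1-\frac{\mathbf 1[H=k]}{\tilde p_k}\Big),\qquad
N_j=\Big\lceil\frac1\epsilon\Big(\sum_{k\in S_j}\frac1{\tilde p_k}\Big)^{1/2}\Big\rceil+DJ,
\]
where $D$ is a large integer constant. The mean of $F_j$ under $p_j$ is $M_j=-\sum_{k\in S_j}y_k\theta_k$. The $y_k$ are uncorrelated, so $\E_y\E_{p_j}F_j^2=O(N_j^2)$.

Use the gadget $N_j$ times on $\ket{\mu_{\beta_j}}$, with $F=F_j/(2N_j)$ controlled on $y$. Doing so for all $j$ gives $N=\sum_jN_j$ unitaries $U_t$. By \eqref{eq:gadget}, they satisfy $U_t(\xi_{t-1}\oplus v_t)=\xi_t\oplus v_t$, where $\xi_0$ is the joint state of the pointers and Gibbs states. Each $\xi_t$ differs from $\xi_0$ only by a $y$-dependent phase, so averaging over $y$ gives $\|v_t\|^2=O(1)$.

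Let $U$ be $\bigoplus_tU_t$ followed by a cyclic shift of the first summands. It takes $O(1)$ queries, with $t$ selecting the temperature and the register. It maps $\xi_0\oplus v$ to $\xi_N\oplus v$, where
\[
v=\xi_1\oplus\dots\oplus\xi_{N-1}\oplus v_1\oplus\dots\oplus v_N,\qquad\|v\|^2=O(N).
\]
By Proposition~\ref{prop:trans}, $O(N)$ queries prepare $\xi_N$ to within $0.01$. By Lemma~\ref{lem:win}, $N=O(\C_S/\epsilon+J^2)$.

\emph{Phase error.} The phase of $\xi_N$ is $\sum_j(M_j-e_j)$, where
\[
e_j=M_j-2N_j\arctan\frac{M_j}{2N_j},\qquad|e_j|\le\frac{|M_j|^3}{N_j^2}.
\]
Cauchy--Schwarz gives $T_j\ge|S_j|$, so $\sum_{k\in S_j}\theta_k^2\le|S_j|/\epsilon=O(N_j)$. Expanding the sixth power gives $\E M_j^6=O(N_j^3)$, and hence $\E e_j^2=O(1/N_j)$. The $e_j$ are independent and symmetric, so $\E(\sum_je_j)^2=O(1/D)$. For large $D$, the state $\xi_N$ is within $0.01$ of the desired one.
\end{proof}

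\subsection{Log-concave counts}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(e)]
Fix $j$, and write $p=p_j$ and $M=\max_kp(k)$. Each requested level of $W_j$ has both tails at least $1/4$. By log-concavity, $p(k)/p[k,n]$ is nondecreasing and $p(k)/p[0,k]$ is nonincreasing in $k$. Comparing with the mode gives
\begin{equation}\label{eq:haz}
p(k)\ge M\min\{p[0,k],p[k,n]\}.
\end{equation}

\emph{The central interval.} Estimate all tails to within $0.01$. Let $I$ be the smallest interval containing all levels whose estimated tails are both at least $0.23$, and let $u=u_j=|I|$. Then $I$ contains the requested levels, $p(I)\ge1/2$, and all tails on $I$ are at least $0.22$. By \eqref{eq:haz}, $1/(2u)\le M\le5/u$. If $u\le10^4$, Lemma~\ref{lem:hist} handles all of $I$ at cost $\tO(1/\epsilon)$. Assume $u>10^4$.

Within distance $u/50$ of $I$ all tails are at least $0.12$, so $p=\Theta(1/u)$ there. The slopes $s(k)=\ln p(k+1)-\ln p(k)$ are nonincreasing. They are therefore $O(1/u)$ in absolute value within distance $u/100$ of $I$.

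\emph{A test for linearity.} For $L\le u/1000$, consider bins $B_i=[iL,(i+1)L)$ that meet $I$, along with two more on each side. Each has probability $\Theta(L/u)$. Put $d_i=\ln p(B_{i+1})-\ln p(B_i)$. Comparing the bins term by term,
\[
L\,s((i+2)L-2)\le d_i\le L\,s(iL).
\]
So, for $L\ge2$, all slopes inside $B_i$ lie in $[d_{i+1}/L,\ d_{i-2}/L]$. The \emph{defects} $D_i=d_{i-2}-d_{i+1}$ are nonnegative, and their sum over the bins meeting $I$ telescopes to $O(L/u)$.

\emph{Refinement.} Start with the largest power of two $L\le u/1000$, and call the $O(1)$ bins meeting $I$ active. For all active $B_i$ together, estimate $\ln p(B_{i-2}),\dots,\ln p(B_{i+2})$ to within $\epsilon$. If $L=1$ we are done. Otherwise, if the estimated defect of $B_i$ is at most $5\epsilon$, all slopes in $B_i$ are within $O(\epsilon/L)$ of $\hat s=\hat d_{i-2}/L$. Then
\[
\hat p(k)=\hat p(B_i)\,e^{\hat sk}\Big/\sum_{k'\in B_i}e^{\hat sk'}
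\]
has relative error $O(\epsilon)$ on $B_i$, and we retire the bin. If the estimated defect is larger, then $D_i>\epsilon$, and the halves of $B_i$ that meet $I$ become active at scale $L/2$.

By the bound on the sum of the defects, we measure $O(L/(u\epsilon))$ bins at scale $L$. Lemma~\ref{lem:hist} applies with $\rho=\min\{1,O(L^2/(u^2\epsilon))\}$ and $\alpha=\Theta(\epsilon L/u)$. Each of the $O(\log n)$ scales thus costs $\tO(\min\{u/\epsilon,\epsilon^{-3/2}\})$.

\emph{Summing over windows.} The second bound gives $\tO(\sqrt q/\epsilon^{3/2})$. For the first, let step $j$ be full. By \eqref{eq:mlr}, some $k$ has $p_{j+1}[0,k]-p_j[0,k]\ge10^{-3}$. At $k+i$ this difference is still at least $10^{-3}-iM$. Hence $E(\beta_j)-E(\beta_{j+1})=\Omega(1/M)=\Omega(u_j)$. The last two windows have $u_j\le n+1$. So $\sum_ju_j=O(n)$, which gives $\tO(n/\epsilon)$.
\end{proof}

\section{Lower bound for reflections alone}\label{sec:only}
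For a randomly labeled Hamiltonian, reflections reveal little beyond the overlaps between Gibbs states. We exhibit two very different densities of states with exponentially close overlaps. The argument combines the sample-based simulation of \cite{LMR} with a moment comparison like those used for random subset states \cite{GB,JMW}.

\begin{theorem}[Reflections alone]
There is a constant $a>0$ such that the following holds for all large multiples $n$ of $6$, with $|\chi|=2^{10n}$. Every algorithm that makes no evaluations and estimates $c_{n/2}$ to relative error $1/4$ needs $2^{an}$ reflections, even if promised that $\Delta_{n/2}=\Omega(n^{-1/2})$.
\end{theorem}

\begin{proof}
\emph{Two energy distributions.} Let $r=n/3$, and define $p^\pm$ by
\[
G^\pm(x)=\sum_kp^\pm(k)x^k=2^{-n}\big[(1+x)^{3r}\pm\alpha(4x)^r(1-x)^r\big].
\]
Choose $\alpha$ so that $\alpha4^r\binom r{r/2}=\frac12\binom n{n/2}$; then $\alpha\le r+1$. Comparing consecutive terms shows that $\binom r{k-r}/\binom nk$ is largest at $k=n/2$. So $p^\pm$ are probability distributions with $p^\pm(k)\ge2^{-n-1}\binom nk$, and they differ by a factor $3$ at $k=n/2$.

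Let $N=|\chi|$, and draw the values $H(x)$ independently from $p^+$, or independently from $p^-$. By Chebyshev's inequality, with probability $1-o(1)$ every $c_k/N$ is within relative error $2^{-n}$ of $p^\pm(k)$. Call such $H$ \emph{typical}. Typical Hamiltonians satisfy the promise, and a correct algorithm distinguishes the two cases with constant advantage.

\emph{Aligning the Gibbs states.} For $x\in[0,1]$ and $s=(1-x)/(1+x)$, we have $4x(1-x)/(1+x)^3=s(1-s^2)<0.39$. Hence $G^+(x)/G^-(x)=1\pm2^{-\Omega(n)}$ uniformly. Consider the unit vectors
\[
f^\pm_\beta(k)=e^{-\beta k/2}\big/\sqrt{G^\pm(e^{-\beta})}\quad\text{in }L^2(p^\pm).
\]
Corresponding inner products in the two families agree to within $2^{-\Omega(n)}$, and $f_0^\pm=1$. We claim that there is an orthogonal map $O:L^2(p^+)\to L^2(p^-)$ with $O1=1$ and $\|Of^+_\beta-f^-_\beta\|\le2^{-\Omega(n)}$ for all $\beta$.

To see this, subtract the means and consider the pairs $(\bar f^+_\beta,\bar f^-_\beta)$. Among them choose a basis of their span of maximal volume. It has at most $2n$ elements, and by Cramer's rule every pair is a combination of these with coefficients in $[-1,1]$. Let $X_\pm$ have the two components of the basis as columns, and let $Y_\pm$ be their Gram matrices. Minimizing over orthogonal maps between the mean-zero subspaces, and using the Powers--St{\o}rmer inequality,
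\[
\min_O\|OX_+-X_-\|_F^2\le\|\sqrt{Y_+}-\sqrt{Y_-}\|_F^2\le\|Y_+-Y_-\|_1\le2^{-\Omega(n)}.
\]
Extending the minimizer by $O1=1$ proves the claim.

Take an orthonormal basis $e_0^+=1,e_1^+,\dots,e_n^+$ and let $e_i^-=Oe_i^+$. Let $\ket{a_\beta}$ be the coordinate vector of $f_\beta^+$. In either case define
\[
\Phi=\frac1{\sqrt{N(n+1)}}\sum_{i,x}e_i^\pm(H(x))\ket i\ket x,\qquad\hat\Phi=\Phi/\|\Phi\| .
\]
For typical $H$, the vector $\sqrt{n+1}\,(\bra{a_\beta}\otimes I)\hat\Phi$ is within $2^{-\Omega(n)}$ of $\ket{\mu_\beta}$ for every $\beta$.

\emph{Simulating reflections.} Take a fresh copy of $\hat\Phi$, and evolve for time $\tau$ under
\[
\sum_\beta\ket\beta\bra\beta\otimes\ket{a_\beta}\bra{a_\beta}\otimes\mathrm{SWAP},
\]
where the swap exchanges the $x$ register of the copy with the target. Then discard the copy. Expanding to first order, this simulates $\sum_\beta\ket\beta\bra\beta\otimes\Pi_\beta$ for time $\tau/(n+1)$, with diamond-norm error $O(\tau^2)+\tau2^{-\Omega(n)}$. Simulated time $\pi$ gives a reflection, up to a known sign.

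With $t=2^n$ copies, $T$ reflections are therefore simulated with error $O(n^2T^2/t)+nT2^{-\Omega(n)}$. This is $o(1)$ if $T\le2^{an}$ and $a$ is small. The simulation is the same in both cases, so it remains to show that $t$ copies do not distinguish them.

\emph{Comparing the copies.} Let $Q$ project onto pairwise distinct values of the $t$ registers $x$. For typical $H$, each $x$ has probability at most $2^{n+2}/N$ in $\hat\Phi$. So $Q$ changes $\hat\Phi^{\otimes t}$ by $o(1)$.

Next, $\|\Phi\|^2$ is an average of $N$ independent variables of mean $1$ in $[0,2^{n+1}]$. Jensen's inequality and Hoeffding's lemma give
\[
\E\|\Phi\|^{2t}\ge1,\qquad
\E\|\Phi\|^{4t}\le\E e^{2t(\|\Phi\|^2-1)}\le e^{t^22^{2n+1}/N}=1+o(1).
\]
Hence $\E\big|\|\Phi\|^{2t}-1\big|=o(1)$. The average state of the copies is thus within $o(1)$, in trace norm, of $Q\,\E[(\Phi\Phi^\dagger)^{\otimes t}]\,Q$.

Each entry of this matrix involves each $H(x)$ at most twice. It therefore depends only on $\E e_i^\pm=\mathbf 1[i=0]$ and $\E e_i^\pm e_{i'}^\pm=\mathbf 1[i=i']$, and is the same in both cases.
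\end{proof}

\section{Conclusions}\label{sec:end}
The program \eqref{eq:C} characterizes the quantum cost of estimating a large set of rare energy levels, and does so up to an absolute constant at high precision. It also yields lower bounds for the estimation problems of \cite{HK} that are tight up to logarithmic factors.

Our lower bounds in Section~\ref{sec:lower} draw their strength from the number of requested quantities and their visibility. For the single value $\Zp(\infty)$ they give only $\Omega(1/\epsilon)$, so they do not settle the question of \cite{CN} in that form. The upper bounds count queries, and we have not optimized gates or space. We leave open how far the lower-order terms of Theorem~\ref{thm:upper}(d) can be reduced, and whether there is an analogue of $\C_S$ for noncommuting Hamiltonians whose energies can only be resolved approximately.

\begin{thebibliography}{99}
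\bibitem{AKKT} S.~Aaronson, R.~Kothari, W.~Kretschmer, J.~Thaler. Quantum lower bounds for approximate counting via Laurent polynomials. CCC 2020.
\bibitem{Amb} A.~Ambainis. Quantum lower bounds by quantum arguments. J. Comput. Syst. Sci., 2002.
\bibitem{vA} J.~van Apeldoorn. Quantum probability oracles and multidimensional amplitude estimation. TQC 2021.
\bibitem{AHN} S.~Arunachalam, V.~Havl\'{\i}\v{c}ek, G.~Nannicini, K.~Temme, P.~Wocjan. Simpler (classical) and faster (quantum) algorithms for Gibbs partition functions. Quantum, 2022.
\bibitem{BJY} A.~Belovs, S.~Jeffery, D.~Yolcu. Taming quantum time complexity. Quantum, 2024.
\bibitem{BR} A.~Belovs, A.~Rosmanis. Tight quantum lower bound for approximate counting with quantum states. arXiv:2002.06879.
\bibitem{Ben} C.~H.~Bennett. Efficient estimation of free energy differences from Monte Carlo data. J. Comput. Phys., 1976.
\bibitem{BBBV} C.~H.~Bennett, E.~Bernstein, G.~Brassard, U.~Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
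\bibitem{CN} Z.~Chen, G.~Nannicini. A simple lower bound for the complexity of estimating partition functions on a quantum computer. arXiv preprint, April 2024.
\bibitem{CAG} A.~Cornelissen, S.~Apers, S.~Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217.
\bibitem{CH} A.~Cornelissen, Y.~Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. SODA 2023.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low, N.~Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{GB} T.~Giurgica-Tiron, A.~Bouland. Pseudorandomness from subset states. arXiv preprint, 2023.
\bibitem{GLY} H.~Guo, H.~Liu, X.~Yang, Y.~Yin, Y.~Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337.
\bibitem{HK} D.~G.~Harris, V.~Kolmogorov. Parameter estimation for Gibbs distributions. arXiv:2007.10824.
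\bibitem{HW} A.~W.~Harrow, A.~Y.~Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. SODA 2020.
\bibitem{JMW} F.~G.~Jeronimo, N.~Magrafta, P.~Wu. Pseudorandom and pseudoentangled states from subset states. arXiv preprint, 2023.
\bibitem{Jor} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.
\bibitem{KO} R.~Kothari, R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA 2023.
\bibitem{LMR} S.~Lloyd, M.~Mohseni, P.~Rebentrost. Quantum principal component analysis. Nature Physics, 2014.
\bibitem{Mon} A.~Montanaro. Quantum speedup of Monte Carlo methods. Proc. R. Soc. A, 2015.
\bibitem{SVV} D.~\v{S}tefankovi\v{c}, S.~Vempala, E.~Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. J. ACM, 2009.
\bibitem{WL} F.~Wang, D.~P.~Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. Phys. Rev. Lett., 2001.
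\bibitem{WFS} Y.~Wang, D.~Stilck Fran\c{c}a, S.~Slezak. Improved adaptive estimation of quantum partition functions with Heisenberg scaling. arXiv:2610.06197.
\bibitem{YLC} T.~J.~Yoder, G.~H.~Low, I.~L.~Chuang. Fixed-point quantum search with an optimal number of queries. Phys. Rev. Lett., 2014.
\bibitem{Zha} R.~Zhang. Improved upper and lower bounds for quantum convex-body volume estimation. arXiv:2610.04987.
\end{thebibliography}
\end{document}
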